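\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hd}[1]{\par\medskip\noindent\textbf{#1}\ }
\begin{document}

\begin{center}
{\LARGE\bf M-estimation in high-dimensional linear models: the oracle property without a leverage bound}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\hd{Abstract} We study the oracle property for an arbitrary convex loss in a sparse linear model with fixed design. Wang and Zhu stated it for dimension $O(n^{1/2})$ and maximal leverage $o(n^{-1/2})$. We construct a corrected one-step estimator that needs no bound on the maximal leverage. If the errors have four moments and there are $o(n)$ nonzero coefficients, a contrast has the oracle expansion as soon as the average leverage, weighted by that contrast, tends to zero. For normal errors and a nonquadratic loss, this condition is necessary for every estimator on every design. We assume no symmetry, no error density and no smoothness of the loss. A second construction treats errors without moments when the maximal leverage is $o(1/\log n)$. The uncorrected estimator can fail however slowly the dimension grows.

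\hd{Keywords:} M-estimation; Oracle property; Leverage; Deconvolution; Variable selection

\noindent{\it AMS Classification}: 62F12, 62J05, 62J07.

\section*{1\quad Introduction}

Consider the linear model $y_i=\alpha_0+x_i^T\beta_0+\eps_i$, $1\le i\le n$, where the $n\times p$ matrix $X=(x_1,\dots,x_n)^T$ is deterministic with centered columns, and $k$ coordinates of $\beta_0$ are nonzero. Both $p$ and $k$ may grow with $n$. Penalized least squares can find these coordinates, but it may estimate them inefficiently when the errors are not normal. M-estimation replaces the square by a convex loss $\rho$, such as the absolute value, the quantile loss, $|t|^q$ or Huber's loss. The oracle property asks that the support be recovered and that contrasts of the nonzero coefficients have the classical normal limit associated with $\rho$.

Let $h\ge k/n$ be the maximal leverage of the true model. For a known support and a smooth loss, Huber (1973) \cite{Hu} proved asymptotic normality when $hk^2\to0$, and Yohai and Maronna (1979) \cite{YM} when $hk^{3/2}\to0$. Portnoy (1985) \cite{Po} and Mammen (1989) \cite{Ma} reached dimensions close to $n^{2/3}$, under further conditions or with a bias term. For nonsmooth losses, He and Shao (2000) \cite{HS} required $k^3=o(n)$ up to logarithms. Lin et al.\ (2024) \cite{Li} reached $k=o(n^{2/3})$ by applying the jackknife to smooth estimating equations. Lei, Bickel and El Karoui (2018) \cite{LBE} and Louart (2026) \cite{Lo} allow dimension proportional to $n$. They use smooth, strongly convex losses and regular designs, and standardize the estimator by its own mean and variance.

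For an unknown support, Zou and Li (2008) \cite{ZL} introduced the local linear approximation (LLA) of a concave penalty, and Fan, Xue and Zou (2014) \cite{FXZ} analyzed it for $p>n$. For robust losses and random designs, Loh (2017) \cite{Loh} and Pan, Sun and Zhou (2021) \cite{PSZ} recover the oracle estimator when $n\gtrsim\max(k^2,k\log p)$. Wang and Zhu (2018) \cite{WZ} considered
\[
\arg\min_\beta\Big\{\frac1n\sum_{i=1}^n\rho(y_i-x_i^T\beta)+\sum_{j=1}^pp'_\lambda(|\tilde\beta_j|)|\beta_j|\Big\},\tag{1.1}
\]
with $\tilde\beta$ unpenalized. They stated the oracle property under the weak conditions of Bai, Rao and Wu (1992) \cite{BRW} on the loss, for $p=O(n^{1/2})$ and $h=o(n^{-1/2})$.

We keep those conditions on the loss and remove both growth restrictions. Our main theorem permits $p>n$, any $k=o(n)$, and even $h=1$. When $k=o(n)$, its condition on a contrast is necessary as well as sufficient. The estimator has to be changed, because Section 4 shows that (1.1) fails under the hypotheses of \cite{WZ}. We also add a signal strength condition, and we do not treat the intercept. The main theorem assumes four moments, an exponent that is sharp in its generality. Theorem 2.5 needs no moments.

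Several ingredients are known. The analysis of iterated LLA follows Zhang (2013) \cite{Zh} and \cite{PSZ}, and one-step M-estimation is due to Bickel (1975) \cite{Bi}. Division by a characteristic function comes from measurement error models \cite{SC}; see \cite{Ne} for an unknown error law. Theorem 2.5 uses pairwise differences \cite{HP} and separate folds for separate preliminary estimators \cite{NR}. Our contribution is to remove the bias caused by estimating $k$ coefficients, to all orders at once, and to identify when this is possible.

\section*{2\quad Main results}

Let $S$ be the support of $\beta_0$, with $k=|S|\ge1$. Subscripts $(1)$ and $(2)$ refer to $S$ and its complement. Write $z_i^T$ for the rows of $X_{(1)}$, and put $D=X^TX/n$ and $D_{11}=X_{(1)}^TX_{(1)}/n$. Let $H$ be the orthogonal projection onto the span of $\one$ and the columns of $X_{(1)}$. Put $h_i=H_{ii}$ and $h=\max_ih_i$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm. The loss and the error law do not depend on $n$.

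We use the following assumptions.

\noindent$(A_1)$ $\rho$ is convex, and $\varphi$ lies between its left and right derivatives.

\noindent$(A_2)$ The errors are i.i.d.\ with law $F$, $E\varphi(\eps)=0$ and $0<\sigma^2=E\varphi^2(\eps)<\infty$. For some $\gamma>0$, as $t\to0$,
\[
G(t):=E\varphi(\eps+t)=\gamma t+o(|t|),\qquad E[\varphi(\eps+t)-\varphi(\eps)]^2\to0.
\]
$(A_3)$ For constants $\tau_1,\tau_2>0$, we have $\max_jD_{jj}\le\tau_2$, and $v^TDv\ge\tau_1$ on $\mathcal C=\{v:\|v\|=1,\ \|v\|_1\le6\sqrt k\}$.

\noindent$(A_4)$ For a constant $A\ge2$, we have $0\le p'_\lambda\le\lambda$, $p'_\lambda\ge\lambda/2$ on $[0,A\lambda/2]$, and $p'_\lambda=0$ on $[A\lambda,\infty)$. Moreover $\min_{j\in S}|\beta_{0j}|\ge2A\lambda$.

\noindent$(A_5)$ $E\eps^4<\infty$, $A\ge4/\tau_1$ and $\sqrt n\lambda/\nu_n\to\infty$, where $\nu_n=\min\{p^{1/4},n^{1/4}\sqrt{\log2p}\}$. For sub-Gaussian errors one may take $\nu_n=\sqrt{\log 2p}$.

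Conditions $(A_1)$ and $(A_2)$ are taken from \cite{WZ}, and $(A_3)$ follows from the eigenvalue condition there. The SCAD and minimax concave penalties with parameter $A$ have the shape required in $(A_4)$. Nothing is assumed about individual rows of $X$.

For a nonzero $u=u_n\in\mathbb R^k$, put
\[
a_i=\frac{u^TD_{11}^{-1}z_i}{(nu^TD_{11}^{-1}u)^{1/2}},\qquad s_n^2=\frac{\sigma^2}{\gamma^2}u^TD_{11}^{-1}u,\qquad \ell_n(u)=\sum_{i=1}^na_i^2h_i.
\]
Thus $a$ is a unit vector in the column space of $X_{(1)}$, $a^T\one=0$ and $a_i^2\le h_i$. The \emph{oracle expansion} is
\[
\sqrt n\,s_n^{-1}u^T(\hat\beta_{(1)}-\beta_{0(1)})=\sigma^{-1}\sum_{i=1}^na_i\varphi(\eps_i)+o_P(1).\tag{2.1}
\]
Its left side equals $\gamma\sigma^{-1}a^TX_{(1)}(\hat\beta_{(1)}-\beta_{0(1)})$.

Our estimator uses a sequence $\delta=\delta_n\to0$, which may decrease arbitrarily slowly. Put $T=\delta^{-1/20}$.

\emph{Step 1: selection.} With $L(\beta)=\|y-X\beta\|^2/(2n)$ and $\beta^{(0)}=0$, run $\lceil\log n\rceil+1$ iterations of
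\[
\beta^{(m+1)}\in\arg\min_\beta\Big\{L(\beta)+\sum_jp'_\lambda(|\beta_j^{(m)}|)|\beta_j|\Big\}.\tag{2.2}
\]
Let $\hat S$ be the final support. The remaining steps, including the computation of $H$, use the columns in $\hat S$.

\emph{Step 2: smoothing.} Let $K$ be the probability density proportional to $(\sin(v/8)/v)^8$, and let $\bar\varphi$ be $\varphi$ clipped to $[-T^2,T^2]$. Put $g(x)=\int\bar\varphi(x+v/T)K(v)\,dv$. The Fourier transform of $K$ vanishes outside $[-1,1]$, and $\bar\varphi$ has total variation at most $2T^2$. Hence
\[
g'(x)=\int_{-T}^Tm(t)e^{\ii tx}dt,\qquad |m(t)|\le T^2,
\]
for a known function $m$. Given residuals $(r_i)_{i\in I}$, define $\hat\mu$ and $\hat\gamma$ by
\[
\sum_{i\in I}g(r_i+\hat\mu)=0,\qquad \hat\gamma=|I|^{-1}\sum_{i\in I}g'(r_i+\hat\mu).\tag{2.3}
\]
We apply this on $J=\{i:h_i\le\delta\}$ to the leave-one-out residuals
\[
r_i=\sum_{j=1}^nc_{ij}y_j,\qquad c_{ij}=(1_{i=j}-H_{ij})/(1-h_i).
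\]

\emph{Step 3: the error law.} Let $\mathcal B$ consist of the continuous complex functions on $[-1/T,1/T]$ with $|f(s)-1|\le Ts^2$. Put
\[
\Pi_i[f](t)=\prod_{j\ne i}f(c_{ij}t),\quad \bar\Pi[f]=\frac1{|J|}\sum_{i\in J}\Pi_i[f],\quad \Psi(s)=\frac1{|J|}\sum_{i\in J}(e^{\ii sr_i}-\ii sr_i).
\]
Let $\hat f\in\mathcal B$ solve
\[
\hat f(s)=\mathrm{pr}_s\big\{\Psi(s)+\hat f(s)(1-\bar\Pi[\hat f](s))\big\},\tag{2.4}
\]
where $\mathrm{pr}_s$ is the projection onto the closed disc with center $1$ and radius $Ts^2$. We show below that the right side is a contraction for large $n$.

\emph{Step 4: correction.} For $i\in J$, put
\[
\hat g_i=\mathrm{Re}\int_{-T}^T\frac{m(t)}{\ii t}\Big\{\frac{e^{\ii t(r_i+\hat\mu)}}{\Pi_i[\hat f](t)}-1\Big\}dt,\qquad
y_i^*=y_i+\frac1{\hat\gamma}\Big(\hat g_i-\frac1{|J|}\sum_{j\in J}\hat g_j\Big).
\]
Put $y_i^*=y_i$ for $i\notin J$. If $|J|<1/(2\delta)$, put $y^*=y$ instead. The estimator $\hat\beta$ is the least squares fit of $y^*$ on the columns in $\hat S$, and is zero elsewhere. If some quantity is undefined, set $\hat\beta=0$.

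\hd{Theorem 2.1 (Consistency)} Under $(A_1)$--$(A_5)$, $\|\hat\beta-\beta_0\|=O_P((k/n)^{1/2})$.

\hd{Remark 2.1} The rate stated in \cite{WZ} is $(p/n)^{1/2}$. Here $p$ enters only through the design and signal conditions.

\hd{Theorem 2.2 (Sparsity)} Under $(A_1)$--$(A_5)$, $P(\hat S=S)\to1$.

\hd{Theorem 2.3 (Oracle property)} Assume $(A_1)$--$(A_5)$. Then:

(1) $\hat\beta_{(2)}=0$ with probability tending to one.

(2) The expansion (2.1) holds, and its left side converges in distribution to $N(0,1)$, for every sequence $u$ such that
\[
\Delta_n^2(u):=\sum_{i\notin J}a_i^2+\frac1{|J|}\Big(\sum_{i\in J}a_i\Big)^2\to0.\tag{2.5}
\]
Here $J$ is formed from the true model.

(3) In particular, suppose that $k=o(n)$ and $\ell_n(u)\to0$. Then (2.5) holds for every $\delta\to0$ with $\delta\ge\max\{2(k+1)/n,\ell_n(u)^{1/2}\}$.

\hd{Remark 2.2} If $h\to0$, the choice $\delta=h$ covers all contrasts. This is Huber's condition for least squares \cite{Hu}, now sufficient for every convex loss. If $\max_i|a_i|=O(n^{-1/2})$, then $\ell_n(u)=O(k/n)$. For such contrasts $k=o(n)$ suffices whatever the leverages are. Condition (2.5) can also hold when $k/n\to1$.

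\medskip
Say that an estimator \emph{attains} (2.1) under $F$ if (2.1) holds uniformly over $\alpha_0$ and over all $\beta_0$ with support $S$ that satisfy $(A_4)$. Theorem 2.3 holds along arbitrary parameter sequences, so it gives attainment. In the next theorem $\lambda$ is arbitrary, and estimators may be randomized and may use $S$.

\hd{Theorem 2.4 (Necessity of the conditions)}

(1) Suppose $(A_1)$ and $(A_2)$ hold with $F=N(\mu,1)$, and $\varphi$ is not affine. On any sequence of designs with $D_{11}$ invertible, if some estimator attains (2.1), then $\ell_n(u)\to0$.

(2) Let $2\le q<4$ and $\varphi(t)=t+\max(t,0)$. Along a sequence of sample sizes, there are designs with $p=k$ and $D=\Id$, and contrasts satisfying (2.5), with the following property. No estimator attains (2.1) under every $F$ that satisfies $(A_2)$ and $E|\eps|^q<\infty$.

\hd{Remark 2.3} When $k=o(n)$, Theorems 2.3 and 2.4(1) identify $\ell_n(u)\to0$ as the exact condition, for each design and each contrast. The designs in (2) have $k/n\to1$. We do not know whether fewer moments suffice for Theorem 2.3(3).

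\medskip
For errors without moments we use a different correction. Permute the observations uniformly at random and cut them into six blocks of size $N=\lfloor n/6\rfloor$. Consecutive pairs of blocks form folds $I_1,I_2,I_3$. Within a fold, pair the $l$th members $i_l,j_l$ of the two blocks. Let $\rho_0$ be Huber's loss with derivative $\psi(t)=\max(-2,\min(t,2))$. For fold 1, put
\[
L_1(\beta)=\frac1n\sum_{l=1}^N\rho_0\big(y_{i_l}-y_{j_l}+\omega_l-(x_{i_l}-x_{j_l})^T\beta\big),
\]
with fresh independent $N(0,1)$ variables $\omega_l$. Define $L_2$ and $L_3$ likewise. Obtain $\hat S$ from (2.2) with $L=L_1$. From then on use only the selected columns, and define $g$ with $\delta=h\log n$.

Let $\tilde\beta^1$ minimize $L_1$ on $\hat S$. Obtain $\hat\mu_1,\hat\gamma_1$ from (2.3) with the residuals $y_i-z_i^T\tilde\beta^1$, $i\in I_1$. Do the same in the other folds. With $\bar z$ the mean over $I_1$ and $M_1=\sum_{i\in I_1}(z_i-\bar z)(z_i-\bar z)^T$, put
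\[
\hat\beta^1=\tilde\beta^3+\frac{M_1^{-1}}{2N\hat\gamma_2}\sum_{i,j\in I_1}(z_i-z_j)\,
g\Big(y_i+\hat\mu_2-\frac{(z_i+z_j)^T\tilde\beta^2}2-\frac{(z_i-z_j)^T\tilde\beta^3}2\Big).\tag{2.6}
\]
The final estimator is the average of (2.6) over the three cyclic orders of the folds, extended by zero outside $\hat S$.

\hd{Theorem 2.5 (Oracle property without moments)} Assume $(A_1)$, $(A_2)$, $(A_4)$, $\max_jD_{jj}\le\tau_2$ and $\lambda\ge C_0\{\log(p\vee n)/n\}^{1/2}$. Assume also one of the following:

$(B_1)$ $\lambda_{\min}(D)\ge\tau_1$, $\max_i\|x_i\|^2=o(n/\log n)$, and $\beta^{(0)}$ minimizes $L_1$.

$(B_2)$ $h\log n\to0$, $k\lambda^2\to0$, $\beta^{(0)}=0$, and $n^{-2}\sum_{i,j}\min\{|(x_i-x_j)^Tv|,1\}\ge\tau_1$ for all $v\in\mathcal C$.

\noindent If $C_0$ and $A$ exceed constants depending only on $F,\tau_1,\tau_2$, then $P(\hat S=S)\to1$ and $\|\hat\beta-\beta_0\|=O_P((k/n)^{1/2})$. Moreover, (2.1) and its normal limit hold for every sequence $u$.

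\hd{Remark 2.4} For bounded entries, $(B_1)$ allows $k=p=o(n/\log n)$. Condition $(B_2)$ contains a small-ball condition in the sense of \cite{Me}. It allows $k\log(p\vee n)=o(n)$ with signals of order $\{\log(p\vee n)/n\}^{1/2}$.

\section*{3\quad Proofs of main results}

Throughout, $n$ is large, and the positive constants $c,C$ do not depend on $n$ or on the contrast.

\hd{Lemma 3.1} Assume $(A_4)$ and $k<n$. Let $L$ be convex and differentiable, with a unique minimizer $\beta^\circ$ among vectors supported on $S$. Suppose $\|\beta^\circ-\beta_0\|_\infty\le\lambda$ and $\|\nabla L(\beta^\circ)\|_\infty\le\lambda/4$. Suppose further that either

(i) $\|\beta^{(0)}-\beta^\circ\|_\infty\le\lambda$; or

(ii) $\beta^{(0)}=0$ and $v^T\{\nabla L(\beta^\circ+tv)-\nabla L(\beta^\circ)\}\ge\kappa\min(t,t_0)$ for $v\in\mathcal C$ and $t>0$, where $A\kappa\ge4$ and $\kappa t_0>\lambda\sqrt k$.

\noindent Then (2.2) ends at $\beta^\circ$, and $\hat S=S$.

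\hd{Proof.} Put $B=\{j:|\beta_j^{(m)}-\beta_j^\circ|>A\lambda/2\}$ and $d=\beta^{(m+1)}-\beta^\circ$. On $S$ we have $|\beta_j^\circ|\ge3A\lambda/2$ and $\nabla_jL(\beta^\circ)=0$. The weights in (2.2) therefore vanish on $S\setminus B$, and they are at least $\lambda/2$ outside $S\cup B$. Multiplying the optimality condition by $d$ gives
\[
0\le d^T\{\nabla L(\beta^\circ+d)-\nabla L(\beta^\circ)\}\le\lambda\|d_B\|_1-\tfrac\lambda4\|d_{(S\cup B)^c}\|_1.
\]
If $B$ is empty, then $d$ is supported on $S$, and so $d=0$. This settles (i).

In case (ii), $|B|\le k$ initially. Whenever $|B|\le k$, we get $\|d\|_1\le\|d_S\|_1+5\|d_B\|_1\le6\sqrt k\|d\|$. Hence $\kappa\min(\|d\|,t_0)\le\lambda\sqrt{|B|}$, and so $\|d\|\le\lambda\sqrt{|B|}/\kappa$. The next set $B$ has at most $4|B|/(A\kappa)^2\le|B|/4$ elements. It is empty after $\lceil\log n\rceil$ iterations. $\Box$

\hd{Lemma 3.2} Assume $(A_1)$ and $(A_2)$. The function $g$ is nondecreasing, and $|g^{(j)}|\le CT^{2+j}$ for $j=0,1,2$. There is a number $t_n$ such that $g_*=g(\cdot+t_n)$ satisfies
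\[
Eg_*(\eps)=0,\qquad \sup_{|x|\le2T^{-6}}\big\{\|g_*(\eps+x)-\varphi(\eps)\|_{L^2}+|Eg_*'(\eps+x)-\gamma|\big\}\to0.\tag{3.1}
\]
Suppose further that $r_i=\eps_i-\mu+\xi_i$ on a deterministic set $I$, where $|I|\ge1/(2\delta)$ and $|I|^{-1}\sum_I|\xi_i|=O_P(\sqrt\delta)$. Then, for some $\epsilon_n\to0$, with probability tending to one (2.3) has a unique solution and
\[
|\hat\mu-\mu-t_n|\le T^{-6},\qquad|\hat\gamma-\gamma|\le\epsilon_n.\tag{3.2}
\]

\hd{Proof.} Monotonicity follows from $K\ge0$, and the bounds follow by differentiating $K$. Put $\bar G(v)=E\bar\varphi(\eps+v)$. In a fixed neighborhood of zero, $|\bar G(v)-G(v)|\le T^{-2}E\varphi^2(\eps+v)\le CT^{-2}$. Everywhere, $|\bar G|\le T^2$. Hence $T\bar G(v/T)\to\gamma v$ pointwise, with the bound $C(1+|v|^3)$. Both $K$ and $K'$ are $O((1+|v|)^{-8})$. By dominated convergence,
\[
T\,Eg(\eps+x/T)=\int T\bar G(v/T)K(v-x)\,dv
\]
and its derivative converge to $\gamma x$ and $\gamma$, uniformly on $[-1,1]$. Let $Tt_n$ be a zero in this interval.

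Similarly, $\|\bar\varphi(\eps+v/T)-\varphi(\eps)\|_{L^2}\to0$ pointwise, with the bound $C(1+v^2)$. Minkowski's inequality now gives the convergence in (3.1) at $x=0$. The derivative bounds extend it to $|x|\le2T^{-6}$.

Finally, let $\Lambda(x)=|I|^{-1}\sum_Ig_*(\eps_i+\xi_i+x)$. Since $\sqrt\delta=T^{-10}$, Chebyshev's inequality and the derivative bounds give $\Lambda(0)=O_P(T^{-7})$ and $\sup_{|x|\le T^{-6}}|\Lambda'(x)-\gamma|=o_P(1)$. As $\Lambda$ is monotone, (3.2) follows. $\Box$

\medskip
In the next lemma, Steps 2--4 are computed with $S$, and $E\eps^4<\infty$. Put $\mu=E\eps$, $e_i=\eps_i-\mu$ and $f_0(t)=E\exp(\ii te_1)$. Then
\[
r_i=e_i+\xi_i,\qquad\xi_i=\sum_{j\ne i}c_{ij}e_j\qquad(i\in J).
\]
Because $\Id-H$ is a projection,
\[
\sum_{j\ne i}c_{ij}^2=\frac{h_i}{1-h_i}\le2\delta,\qquad\|(c_{ij})_{i\in J,\,j\le n}\|\le2,\qquad\sum_{i\in J}c_{ij}^2\le4.\tag{3.3}
\]
These bounds do not involve the leverages outside $J$.

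\hd{Lemma 3.3} Equation (2.4) has a unique solution. For deterministic $b\in\mathbb R^J$ with $\|b\|\le1$, and for $|t|\le T$,
\[
\sum_{i\in J}\frac{b_ie^{\ii tr_i}}{\Pi_i[\hat f](t)}=\sum_{i\in J}b_ie^{\ii te_i}+\ii tf_0(t)\,b^T\xi+\hat R(t),\qquad\|\hat R(t)\|_{L^2}\le C\sqrt\delta\,|t|(1+|t|).
\]

\hd{Proof.} We first record a variance bound. If $|\partial_j^2V|\le B_j$ and $B_j$ does not depend on $e_j$, then
\[
E|V(e)-EV(e)|^2\le C\sum_j\big(E|\partial_jV|^2+EB_j^2\big).\tag{3.4}
\]
Indeed, replace $e_j$ by independent copies $e_j'$ and $e_j''$. By Taylor's formula at $e_j$, the two values of $V$ differ by at most
\[
|\partial_jV(e)||e_j'-e_j''|+B_j\{(e_j'-e_j)^2+(e_j''-e_j)^2\}.
\]
The Efron--Stein inequality bounds the variance by half the sum over $j$ of these mean squared differences. Independence and $E\eps^4<\infty$ give (3.4).

\emph{Estimation of $f_0$.} For $|t|\le T$ and $j\ne i$, we have $|c_{ij}t|\le1/T$. For $f\in\mathcal B$, every partial product in $\Pi_i[f](t)$ is within $\exp(2\delta T^3)-1\le1/4$ of $1$. Therefore
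\[
|\Pi_i[f_1](t)-\Pi_i[f_2](t)|\le2\sum_{j\ne i}|f_1-f_2|(c_{ij}t).\tag{3.5}
\]
The map $\mathrm{pr}_s$ is 1-Lipschitz. So the right sides of (2.4) for $f_1$ and $f_2$ differ by at most
\[
\frac14|f_1-f_2|(s)+\frac4{|J|}\sum_{i\in J}\sum_{j\ne i}|f_1-f_2|(c_{ij}s).\tag{3.6}
\]
This is a contraction, with constant $1/4+8\delta\le1/2$, for the complete metric $\sup_{s\ne0}|f_1-f_2|(s)/s^2$. Thus $\hat f$ exists and is unique.

The restriction of $f_0$ belongs to $\mathcal B$, and independence gives $E\Psi=f_0\bar\Pi[f_0]$. So $f_0$ solves (2.4) with $E\Psi$ in place of $\Psi$. Also,
\[
\partial_j\Psi=\frac{\ii s}{|J|}\sum_{i\in J}c_{ij}(e^{\ii sr_i}-1),\qquad|\partial_j^2\Psi|\le B_j:=\frac{s^2}{|J|}\sum_{i\in J}c_{ij}^2.
\]
By (3.3), $\sum_jE|\partial_j\Psi|^2\le Cs^4/|J|$, $\max_jB_j\le4s^2/|J|$ and $\sum_jB_j\le2s^2$. Hence (3.4) gives $\|\Psi(s)-E\Psi(s)\|_{L^2}\le Cs^2|J|^{-1/2}$. Let $d=\sup_{s\ne0}\|\hat f(s)-f_0(s)\|_{L^2}/s^2$, which is at most $2T$. Minkowski's inequality and (3.6) give $d\le C|J|^{-1/2}+d/2$, so $d\le C|J|^{-1/2}$.

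By (3.5) and $\|b\|_1\le|J|^{1/2}$, replacing $\hat f$ by $f_0$ in the statement changes the left side by at most $C\delta t^2$ in $L^2$.

\emph{The remainder with $f_0$.} Put $U_i=e^{\ii t\xi_i}/\Pi_i[f_0](t)$. This variable is independent of $e_i$, and
\[
EU_i=1,\qquad|U_i|\le2,\qquad E|U_i-1|^2\le C\delta t^2.
\]
The remainder is $R=\sum_ib_i\{e^{\ii te_i}(U_i-1)-\ii tf_0(t)\xi_i\}$, and its mean is exactly zero. Since $c_{ii}=1$,
\[
\partial_jR=\ii t\sum_ic_{ij}b_ie^{\ii te_i}(U_i-1)+\ii t\sum_{i\ne j}c_{ij}b_i\{e^{\ii te_i}-f_0(t)\}.
\]
Use the operator norm in (3.3) for the first sum and independence for the second. This gives $\sum_jE|\partial_jR|^2\le C\delta(t^4+t^2)$. Next,
\[
|\partial_j^2R|\le B_j:=t^2|b_j||U_j-1|+2t^2\sum_{i\ne j}|b_i|c_{ij}^2,
\]
where the first term is absent if $j\notin J$. By Cauchy--Schwarz and (3.3),
\[
\sum_j\Big(\sum_{i\ne j}|b_i|c_{ij}^2\Big)^2\le4\sum_ib_i^2\sum_{j\ne i}c_{ij}^2\le8\delta.
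\]
Thus $\sum_jEB_j^2\le C\delta t^4$, and (3.4) completes the proof. $\Box$

\hd{The proof of Theorems 2.1 and 2.2:} For deterministic vectors $v_1,\dots,v_p$ of norm at most one, $\max_j|v_j^Te|=O_P(\nu_n)$. The bound $p^{1/4}$ follows from $E(v_j^Te)^4\le3Ee_1^4$. The other follows by symmetrization:
\[
E\max_j|v_j^Te|\le2\sqrt{2\log2p}\,E\max_i|e_i|\le Cn^{1/4}\sqrt{\log2p}.
\]
For sub-Gaussian errors, use a union bound.

Let $\beta^\circ$ be the least squares estimator on $S$. By $(A_3)$, the coordinates of $\beta^\circ-\beta_0$ and of $\nabla L(\beta^\circ)=-X^T(\Id-H)e/n$ are linear forms in $e$ of norm $O(n^{-1/2})$. They are therefore uniformly $o_P(\lambda)$. Lemma 3.1(ii), with $\kappa=\tau_1$ and $t_0=\infty$, proves Theorem 2.2.

We may now study the estimator computed with $S$. If $|J|<1/(2\delta)$, it is least squares and the rate is immediate. Otherwise Lemma 3.2 applies with $I=J$. Let $\mathcal E$ be the event (3.2).

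Take any unit vector $a$ in the column space of $X_{(1)}$. Let $b$ be its projection onto the vectors that are supported on $J$ and sum to zero. Then $\|a-b\|=\Delta_n$, and
\[
a^TX_{(1)}(\hat\beta_{(1)}-\beta_{0(1)})=a^Te+\hat\gamma^{-1}\sum_{i\in J}b_i\hat g_i.\tag{3.7}
\]
Multiply the identity of Lemma 3.3 by $m(t)e^{\ii t\hat\mu}/(\ii t)$ and integrate. With $\hat x=\hat\mu-\mu-t_n$, we get
\[
\sum_ib_i\hat g_i=\sum_ib_ig_*(\eps_i+\hat x)+b^T\xi\int g_*'(x+\hat x)\,dF(x)+R_1,
\]
where $|R_1|\le T^2\int_{-T}^T|\hat R(t)/t|\,dt$. Hence $\|R_1\|_{L^2}\le CT^4\sqrt\delta\to0$.

On $\mathcal E$, the coefficient of $b^T\xi$ is $\gamma+o(1)$ by (3.1). Removing $\hat x$ from the first sum changes it by at most
\[
\int_{|x|\le T^{-6}}\Big|\sum_ib_ig_*'(\eps_i+x)\Big|\,dx.
\]
The inner sum has mean zero because $\sum b_i=0$, so this integral is $O(T^{-3})$ in $L^2$. By (3.1), we may then replace $g_*$ by $\varphi$ at a cost of $o(1)$ in $L^2$.

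Finally, put $\tilde b_i=b_i/(1-h_i)$ on $J$ and $\tilde b_i=0$ elsewhere. Since $Ha=a$,
\[
a^Te+b^T\xi=\{a-b+(\Id-H)(\tilde b-a)\}^Te.
\]
The vector in braces has norm at most $2\Delta_n+2\delta$. Substituting in (3.7) gives, uniformly in $a$,
\[
\Big\|1_{\mathcal E}\Big\{a^TX_{(1)}(\hat\beta_{(1)}-\beta_{0(1)})-\gamma^{-1}\sum_ia_i\varphi(\eps_i)\Big\}\Big\|_{L^2}\le C\Delta_n+o(1).\tag{3.8}
\]
We always have $\Delta_n\le1$. Summing over an orthonormal basis of the column space yields $E[1_{\mathcal E}\|X_{(1)}(\hat\beta_{(1)}-\beta_{0(1)})\|^2]\le Ck$. Since $\lambda_{\min}(D_{11})\ge\tau_1$, Theorem 2.1 follows. $\Box$

\hd{The proof of Theorem 2.3:} Part (1) follows from Theorem 2.2. Under (2.5), $|J|\delta\ge\sum_Ja_i^2\to1$, so (3.8) applies and gives (2.1). Also $\max_ia_i^2\le\max(\delta,\Delta_n^2)\to0$, and Lindeberg's theorem gives the normal limit.

For (3), the identity $\sum h_i=k+1$ gives $|J|\ge n/2$. Since $\sum a_i=0$, Cauchy--Schwarz gives $\Delta_n^2\le3\sum_{i\notin J}a_i^2\le3\ell_n/\delta\le3\ell_n^{1/2}$. $\Box$

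\hd{The proof of Theorem 2.4:} (1) Give the mean vector $\alpha_0\one+X\beta_0$ the prior $N(0,wH)$. Take $w=w_n\ge1$ so large that the signal condition holds with probability tending to one. Put $e=\eps-\mu\one$,
\[
\chi(x)=\gamma^{-1}\varphi(\mu+x)-x,\qquad V=\sum_ia_i\chi(e_i).
\]
Then $\chi(e_1)$ is centered and has positive variance. Attainment means that $V=a^TX_{(1)}\hat\beta_{(1)}-a^Ty+o_P(1)$.

Let $e'$ be a conditionally independent copy of $e$ given $y$, and define $V'$ from $e'$. It follows that $V-V'\to0$ in probability. The variables $V^2$ are uniformly integrable: split $\chi$ into a bounded centered part, whose weighted sums have bounded fourth moments, and a part that is small in $L^2$. Hence $E(V-V')^2\to0$.

The pair $(e,e')$ is Gaussian, with cross-covariance $Q=(\Id+wH)^{-1}=\Id-\frac w{1+w}H$. Let $\chi_j$ be the coefficients of $\chi$ in the orthonormal Hermite basis, and let $\circ$ denote the entrywise product. Then
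\[
EVV'=\sum_{j\ge1}\chi_j^2\,a^TQ^{\circ j}a.
\]
For $j\ge2$, the Schur product theorem and $0\preceq Q\preceq\Id$ give $Q^{\circ j}\preceq\Id\circ Q^{\circ(j-1)}\preceq\mathrm{diag}(Q_{ii})$. For $j=1$, we have $a^TQa=1/(1+w)\le\sum a_i^2Q_{ii}$. Therefore
\[
E(V-V')^2\ge\frac{2w}{1+w}\,E\chi^2(e_1)\,\ell_n(u),
\]
and $\ell_n(u)\to0$.

(2) For $l\ge1$, choose increasing even integers $L=L_l$, and put
\[
N=L^4,\qquad M=lL^2,\qquad v_l=lL,\qquad\pi_l=1/(lL^4).
\]
Since $q<4$, we can arrange that $v_l\pi_l^{1/q}\le2^{-l}$. Label $n=N(M+2)$ observations as $y_i^0,y_i^1,y_{ij}$, with $i\le N$ and $j\le M$. Put $R_i(y)=y_i^1+v_l^{-1}\sum_j(-1)^jy_{ij}$.

The model consists of the mean vectors $\theta$ for which neither $\theta_i^0$ nor $R_i(\theta)$ depends on $i$. It contains $\one$. Let $X/\sqrt n$ be an orthonormal basis of the orthogonal complement of $\one$ in the model. Take $a^Ty$ to be a positive multiple of $\sum_i\{R_i(y)-y_i^0\}$; this $a$ lies in that complement. The observations $y_i^0,y_i^1$ have leverage at most $\delta=1/l+1/N$, and the others have leverage at least $1-v_l^{-2}$. Thus $\Delta_n^2=1/(2l+1)$ for large $l$.

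For $\eta\in\{0,1\}^{\mathbb N}$, let $W=Z+\sum_l\eta_lv_lB_l$, where $Z\sim N(0,1)$ and the $B_l\sim\mathrm{Bernoulli}(\pi_l)$ are independent. Let $F_\eta$ be the law of $W-m_\eta$, where $E\varphi(W-m_\eta)=0$. Condition $(A_2)$ holds, with $\gamma_\eta=1+P(W>m_\eta)$. Both $E|W|^q$ and $m_\eta$ are bounded uniformly in $\eta$.

Take the mean vector $\theta+m_\eta\one$, where $\theta_i^0=R_i(\theta)=0$ and the $\theta_{ij}$ are independent $N(0,w)$. Then the true contrast is zero. Choose $w$ so large that the law $P_\eta$ of the data is within $1/l$, in total variation, of the product of the law of $(y_i^0,R_i(y))_{i\le N}$ and $N(0,w\Id)$. Adding a large known vector from the model ensures the signal condition with probability at least $1-1/l$. We suppress this translation.

Let $\eta,\eta'$ differ only in that $\eta_l=0$ and $\eta'_l=1$. The following estimates are uniform over such pairs. Outside an event of probability $2N\pi_l\to0$, passing from $\eta$ to $\eta'$ leaves $y_i^0$ unchanged and adds $Y_i=\sum_j(-1)^jB_{ij}$ to $R_i$. Here the $B_{ij}$ are independent copies of $B_l$. The $Y_i$ are symmetric, with
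\[
P(Y_i=1)\sim\tfrac12N^{-1/2},\qquad P(|Y_i|\ge2)=O(1/N).
\]
The chi-square divergence of $Z+Y_i1_{|Y_i|\le1}$ from $Z$ is $O(1/N)$. So the squared Hellinger distance between $Z+Y_i$ and $Z$ is $O(1/N)$. Adding common independent noise and taking products gives $\mathrm{TV}(P_\eta,P_{\eta'})\le1-c$.

Consider the statistic
\[
U=\gamma_\eta^{-1}(2N)^{-1/2}\sum_i\{\varphi(R_i-m_\eta)-\varphi(y_i^0-m_\eta)\}.
\]
The score is Lipschitz, and the errors of the $y_{ij}$ contribute $O(1/l)$ to the variance of $R_i$. Also $m_{\eta'}-m_\eta\to0$ and $\gamma_{\eta'}-\gamma_\eta\to0$. Hence, under either law, $U-EU$ differs from the corresponding oracle term $\gamma^{-1}\sum a_i\varphi(\eps_i)$ by $o(1)$ in $L^2$. So (2.1) says that $U-a^TX\hat\beta$ is close to $EU$.

On the other hand, $\varphi$ is convex and $\varphi(t+1)+\varphi(t-1)-2\varphi(t)=(1-|t|)^+$. Therefore
\[
E_{\eta'}U-E_\eta U\ge c\sqrt N\,P(Y_1=1)\,E_\eta(1-|R_1-m_\eta|)^+-C\sqrt N\pi_lv_l\ge c'>0.
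\]
Here we used that $R_1-m_\eta$ is a standard normal variable plus an independent variable bounded in $L^2$. In view of the total variation bound, the probabilities that the remainder in (2.1) exceeds a small fixed tolerance under $\eta$ and $\eta'$ have sum at least $c$. Average over independent fair bits $\eta_1,\eta_2,\dots$. By dominated convergence, these probabilities cannot tend to zero for every $\eta$. $\Box$

\medskip
Theorem 2.5 needs two more lemmas.

\hd{Lemma 3.4} Let $w_i\in\mathbb R^d$ satisfy $\sum w_i=0$, $\sum w_iw_i^T=\Id$ and $\|w_i\|^2\le\bar h$, where $\bar h\log n\to0$. For each fold $I$, with mean $\bar w$,
\[
N\|\bar w\|^2+\Big\|\sum_{i\in I}w_iw_i^T-\tfrac13\Id\Big\|+\Big\|\sum_l(w_{i_l}-w_{j_l})(w_{i_l}-w_{j_l})^T-\tfrac13\Id\Big\|=o_P(1).
\]

\hd{Proof.} We use \cite[Corollary 10.3]{MJ}. If Hermitian $d\times d$ matrices $(B_{ij})_{i,j\le m}$ sum to zero and have norm at most $R$, and $\pi$ is a uniform permutation, then
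\[
P\Big(\Big\|\sum_iB_{i\pi(i)}\Big\|\ge t\Big)\le2d\exp\{-ct^2/(v+Rt)\},\qquad v=m^{-1}\Big\|\sum_{i,j}B_{ij}^2\Big\|.
\]
For $B_{ij}=1_{i\le N}(w_jw_j^T-\Id/n)$ we have $R,v\le\bar h$. Since $d\le n$, the Gram matrix of each block is $\Id/6+o_P(1)$. The sum over a block has mean squared norm at most $N\bar h$, because the cross terms have negative mean. So each block mean is $o_P(N^{-1/2})$.

Given the two blocks of a fold, their pairing is uniform. Let $w_i^\circ$ be $w_i$ minus its block mean, and take $B_{ij}=w_i^\circ w_j^{\circ T}+w_j^\circ w_i^{\circ T}$. Then $R\le8\bar h$. The inequality $(M+M^T)^2\preceq2(MM^T+M^TM)$ gives $v\le16\bar h$. Hence the sum of the cross terms over the pairs is $o_P(1)$. $\Box$

\hd{Lemma 3.5} Let $V$ have rows $v_1^T,\dots,v_N^T$, with $V^TV\succeq\Id/4$ and $\max_l\|v_l\|^2\log n\to0$. Let the $\zeta_l$ be independent copies of $\eps_1-\eps_2+\omega_1$. There is an event $\mathcal F$, determined by the $\zeta_l$ and auxiliary randomness, with $P(\mathcal F)\to1$ and the following properties. On $\mathcal F$, the function $\sum_l\rho_0(\zeta_l-v_l^T\vartheta)$ has a unique minimizer $\vartheta$, and $\max_l|v_l^T\vartheta|\le1/2$. With $\hat\psi_l=\psi(\zeta_l-v_l^T\vartheta)$, every odd 1-Lipschitz function $Q$ satisfies
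\[
P(\mathcal F,\ |Q(\vartheta,\hat\psi)|>t)\le2e^{-ct^2},\qquad c=c(F)>0.\tag{3.9}
\]

\hd{Proof.} The density of $\zeta_l$ is even, continuous and positive. Let $\theta$ be its minimum on $[-3,3]$. Write it as a mixture of the uniform density on $[-1,1]$, with weight $\theta$, and an even density that is at least $\theta/2$ on $[-3,3]$. Let $B_l$ indicate the uniform component, and let $\bar\zeta_l$ be $\zeta_l$ clipped to $[-3,3]$. Given $B$, the quantile transform represents $\bar\zeta$ as an odd $\theta^{-1}$-Lipschitz function of a standard Gaussian vector.

For independent positive semidefinite $d\times d$ matrices of norm at most $R$, whose expected sum is at least $s\,\Id$, the sum is at least $(s/2)\Id$ with probability at least $1-de^{-s/(8R)}$ \cite{Tr}. Hence $\sum B_lv_lv_l^T\succeq(\theta/8)\Id$ with probability tending to one. Fix such a $B$.

Put $\psi_l(t)=t$ if $B_l=1$, and $\psi_l=\psi$ otherwise. By strong convexity, there is a unique $\vartheta^*$ with
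\[
\sum_lv_l\psi_l^*=0,\qquad\psi_l^*=\psi_l(\bar\zeta_l-v_l^T\vartheta^*).
\]
It is odd in $\bar\zeta$. For two values of $\bar\zeta$, the differences satisfy $\Delta\psi^*=\Omega(\Delta\bar\zeta-V\Delta\vartheta^*)$ and $V^T\Delta\psi^*=0$, where $\Omega$ is diagonal and $B_l\le\Omega_{ll}\le1$. So $\Omega^{1/2}V\Delta\vartheta^*$ is an orthogonal projection of $\Omega^{1/2}\Delta\bar\zeta$. It follows that
\[
\|\Delta\vartheta^*\|\le(8/\theta)^{1/2}\|\Delta\bar\zeta\|,\qquad\|\Delta\psi^*\|\le\|\Delta\bar\zeta\|.
\]
An odd function of a standard Gaussian vector has mean zero. Gaussian concentration \cite{Le} therefore gives (3.9) for $(\vartheta^*,\psi^*)$.

By a union bound, $\max_l|v_l^T\vartheta^*|\le1/2$ with probability tending to one. Let $\mathcal F$ be the event that this holds and $B$ is as above. We have $\psi_l(\bar\zeta_l-x)=\psi(\zeta_l-x)$ for $|x|\le1$. So, on $\mathcal F$, the modified and original gradients agree near $\vartheta^*$. Thus $\vartheta^*$ is the unique minimizer of the original convex function, and $\psi^*=\hat\psi$. $\Box$

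\hd{The proof of Theorem 2.5:} In both cases $h\log n\to0$ and $\lambda_{\min}(D_{11})\ge c$. Under $(B_2)$ the latter follows from $\tau_1^2\le2v^TDv$ on $\mathcal C$. Put $w_i=(nD_{11})^{-1/2}z_i$. By Lemma 3.4, for a set of permutations of probability tending to one, Lemma 3.5 applies in each fold with $v_l=w_{i_l}-w_{j_l}$. In fold 1 its minimizer is $\vartheta_1=(nD_{11})^{1/2}(\tilde\beta^1-\beta_{0(1)})$, and similarly in the other folds.

\emph{Selection.} Let $\beta^\circ$ be $\tilde\beta^1$ extended by zero. The coordinates of $\beta^\circ-\beta_0$ and $\nabla L_1(\beta^\circ)$ are linear forms in $(\vartheta_1,\hat\psi)$ of norm $O(n^{-1/2})$. For large $C_0$, (3.9) shows that they are all at most $\lambda/4$ in absolute value, with probability tending to one. Under $(B_1)$, the same argument with all $p$ columns gives $\|\beta^{(0)}-\beta_0\|_\infty\le\lambda/4$. Lemma 3.1(i) then applies.

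Under $(B_2)$, put
\[
Z(v)=n^{-1}\sum_l1_{|\zeta_l|\le1}\min\{|(x_{i_l}-x_{j_l})^Tv|,1\}.
\]
The $\zeta_l$ are independent of the permutation. With probability tending to one, at least $\theta N$ of them lie in $[-1,1]$. Given such values, $EZ(v)\ge\theta\tau_1/7$ on $\mathcal C$. A transposition changes $Z(v)$ by at most $2/n$. The martingale inequality for permutations \cite{Le} thus gives $P(Z(v)\le EZ(v)-t)\le e^{-cnt^2}$.

Moreover, $Z$ is 1-Lipschitz for the distance $\|X(v-v')\|/\sqrt n$. By Maurey's lemma \cite{Pi}, the convex hull of $2p$ points of norm at most $R$ is covered by $(2p)^{\lceil R^2/t^2\rceil}$ balls of radius $t$. Here $R^2=36k\tau_2$ and $k\log(2p)=o(n)$. So $\mathcal C$ has nets of size $e^{o(n)}$ at every fixed radius. Hence $\inf_{\mathcal C}Z\ge\theta\tau_1/14$ with probability tending to one.

When $|\zeta_l|\le1$, the corresponding residual at $\beta^\circ$ lies in $[-3/2,3/2]$. Monotonicity of $\psi$ and Cauchy--Schwarz give
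\[
v^T\{\nabla L_1(\beta^\circ+tv)-\nabla L_1(\beta^\circ)\}\ge\min(t,1/2)\,Z(v)^2.
\]
Lemma 3.1(ii) applies with $\kappa=(\theta\tau_1/14)^2$ and $t_0=1/2$. In both cases, $P(\hat S=S)\to1$.

\emph{Expansion.} Compute (2.6) with $S$, and condition on a permutation for which the errors in Lemma 3.4 are $o(1)$. Let $\mathcal E_1$ be the intersection, for fold 1, of $\mathcal F$, the event $\max_{i\le n}|w_i^T\vartheta_1|\le C\sqrt\delta$, and (3.2) with $\mu=-\alpha_0$. Define $\mathcal E_2,\mathcal E_3$ likewise. By (3.9) and Lemma 3.2, their probabilities tend to one. We work on $\mathcal E_2\cap\mathcal E_3$, which is independent of fold 1.

Write $a_i=v^Tw_i$ with $\|v\|=1$. For $i\in I_1$, put
\[
b_i=v^T\Big\{\sum_{j\in I_1}(w_j-\bar w)(w_j-\bar w)^T\Big\}^{-1}(w_i-\bar w).
\]
Then $\sum b_i=0$, $\sum b_iw_i=v$ and $\sum_{I_1}(b_i-3a_i)^2\to0$, uniformly in $v$. For an array $(t_{ij})$, write $\langle t_{ij}\rangle=(2N)^{-1}\sum_{i,j\in I_1}(b_i-b_j)t_{ij}$. Formula (2.6) becomes
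\[
a^TX_{(1)}(\hat\beta^1-\beta_{0(1)})=v^T\vartheta_3+\hat\gamma_2^{-1}\langle g_*(\eps_i-d_{ij})\rangle,\qquad d_{ij}=\eta_{ij}+\tfrac12(w_i-w_j)^T\vartheta_3.
\]
Here $\eta_{ij}=t_n-\alpha_0-\hat\mu_2+\frac12(w_i+w_j)^T\vartheta_2$ is symmetric in $i,j$ and depends only on fold 2. Also $|d_{ij}|\le2T^{-6}$.

Let $\chi(x)=Eg_*(\eps-x)+\gamma x$ for $|x|\le2T^{-6}$, and extend it continuously by constants. By (3.1), its Lipschitz constant is $o(1)$. Write
\[
g_*(\eps_i-d_{ij})=\varphi(\eps_i)-\gamma d_{ij}+\chi(d_{ij})+\Xi_{ij}.
\]
We have $\langle\varphi(\eps_i)\rangle=\sum b_i\varphi(\eps_i)$ and $\langle d_{ij}\rangle=v^T\vartheta_3$. Given folds 2 and 3, the rows of $\Xi$ are independent and centered, and the entries are uniformly $o(1)$ in $L^2$. Since $(2N)^{-1}\sum_{i,j}(b_i-b_j)^2=2\|b\|^2=O(1)$, it follows that $\langle\Xi_{ij}\rangle=o(1)$ in $L^2$.

Given fold 2, consider
\[
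Q(\vartheta)=\big\langle\chi(\eta_{ij}+\tfrac12(w_i-w_j)^T\vartheta)\big\rangle.
\]
Interchanging $i$ and $j$ shows that $Q$ is odd, whatever $\chi$ is. By Cauchy--Schwarz, its Lipschitz constant is $o(1)$. So (3.9) gives $Q(\vartheta_3)=o(1)$ and $v^T\vartheta_3=O(1)$ in $L^2$ on our event. Altogether,
\[
a^TX_{(1)}(\hat\beta^1-\beta_{0(1)})=3\gamma^{-1}\sum_{i\in I_1}a_i\varphi(\eps_i)+o(1)
\]
in $L^2$ on that event, uniformly in $a$. Average over the three cyclic orders. The at most five unused observations contribute $O(\sqrt h)$ to the oracle term. We obtain (3.8) with right side $o(1)$ and $\mathcal E=\mathcal E_1\cap\mathcal E_2\cap\mathcal E_3$. The rate and the normal limit follow as before. $\Box$

\section*{4\quad Examples}

\hd{An unbalanced layout.} Consider a one-way layout with $k+1$ groups of arbitrary sizes, divided into two arms of $n/2$ observations each. Parametrize it so that $D=\Id$. For the difference of the two arm means, $a_i=\pm n^{-1/2}$ and $\ell_n=(k+1)/n$. A single group of size one makes $h=1$, so no condition requiring small maximal leverage holds. Theorem 2.3 gives the oracle expansion when $k=o(n)$. In the setting of Theorem 2.4(1), no estimator attains it otherwise.

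\hd{Failure of the uncorrected estimator.} Let $k=k_n\to\infty$ be any sequence with $k=o(\sqrt n)$. Put $p=k$, $m=\lfloor n/(3k)\rfloor$, $\alpha_0=0$ and $\beta_0=\one$. Give the columns of $X$ disjoint supports, each with $m$ entries $2\sqrt k$ and $2m$ entries $-\sqrt k$. Then $D=(6mk/n)\Id$ and $\max_i\|z_i\|^2=o(\sqrt n)$. Let the errors be independent fair signs. For $t>0$ put $\omega(t)=\min\{1/2,\sup_{n\ge1/t}k_n^{-1/4}\}$, and define
\[
r(t)=\int_0^{|t|}\omega(s)\,ds,\qquad\varphi(t)=t+r(|t|-1).
\]
This score is strictly increasing and Lipschitz, and $(A_2)$ holds with $\gamma=\sigma=1$. Use the SCAD penalty with $\lambda=n^{-1/4}$.

Put $W_j=k^{-1/2}\sum_ix_{ij}\eps_i$ and $b_j=\sqrt k(\tilde\beta_j-1)$. By Hoeffding's inequality, $\max_j|W_j|\le m$ with probability tending to one. On this event, the unpenalized estimating equation for $b_j$ changes sign on $[-1/2,1/2]$, where it reads
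\[
6mb_j=W_j+2m\{r(2b_j)-r(b_j)\}.
\]
So all the weights in (1.1) vanish, and (1.1) equals $\tilde\beta$. The assumptions of \cite{WZ} are met. Their additional eigenvalue hypothesis concerns the inactive columns, and there are none.

Since $|b|\omega(|b|)\le r(2b)-r(b)\le|b|/2$, we have $|b_j|\ge|W_j|/(7m)$. For $u=k^{-1/2}\one$, the left side of (2.1) is therefore
\[
\sqrt{\frac{6m}k}\sum_jb_j\ge\frac{\sum_jW_j}{\sqrt{6mk}}+\frac{c\,\omega(1/n)}{\sqrt{mk}}\sum_j|W_j|1_{|W_j|\ge7}.
\]
The first term is $O_P(1)$. The $W_j$ are i.i.d.\ and $W_j/\sqrt{6m}$ is asymptotically normal. So the second term exceeds $ck^{1/4}$ with probability tending to one. The standardized contrast of (1.1) thus diverges, however slowly $k$ grows. Theorems 2.3 and 2.5 both apply to this example.

\end{document}
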